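# A SHORT PROOF OF SEMI-LOCAL CONVERGENCE OF A DERIVATIVE-FREE METHOD, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, without recurrent functions, of the semi-local convergence theorem of G. Argyros, M. Argyros, I. K. Argyros and S. George for a two-step derivative-free method. The printed statement is false, so we prove it under the hypotheses that the original argument uses. A lost factor 2 is restored, both initial ratios are taken positive, and the first midpoint lies in the region of the Lipschitz condition. Scalar counterexamples show that neither the factor nor the midpoint condition can be omitted.

**Key words:** *Banach space, divided difference, majorizing sequence, semi-local convergence*

**2010 Mathematical Subject Classification:** *65J15, 49M15, 65G99*

## 1. Introduction

Let $X,Y$ be Banach spaces, and write $\bar U(x,r)$ for the closed ball of radius $r$ about $x$. Given $F:\Omega\subset X\to Y$, we seek a solution of

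$$F(x)=0.\tag{1}$$

A divided difference of $F$ assigns to all $u,v\in\Omega$ a bounded linear operator $[u,v;F]$ with $[u,v;F](u-v)=F(u)-F(v)$. The method of [1] starts from $x_0,y_0\in\Omega$ and, with $m_n=(x_n+y_n)/2$, computes

$$\begin{aligned}
y_n&=x_n-[m_{n-1},x_n;F]^{-1}F(x_n) &&(n\geqslant1),\\
x_{n+1}&=x_n-[m_n,x_n;F]^{-1}F(x_n) &&(n\geqslant0).
\end{aligned}\tag{2}$$

The only convergence proof for (2) that we know is that of [1, Theorem 1]. It controls a majorizing sequence by recurrent functions, a technique also used for secant-type and Kurchatov-type methods [4], [5]. This involves a family of auxiliary polynomials, a relation between consecutive members, and their limit. The operators in (2) are then estimated separately.

Our proof needs no auxiliary functions. We measure distances from the boundary of the ball on which the Lipschitz condition holds. The numerators and denominators of the majorizing sequence then have geometric bounds, whose constants cancel by the equation defining the ratio $\gamma$. A single bound for inverses handles both substeps, the location of the midpoints, and uniqueness.

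Theorem 1 of [1] cannot be proved as printed, since its hypotheses allow an equation with no solution (Example 1). We prove it with the factor 2 of [1, (20)] restored and with $m_0$ in the Lipschitz region. As in the original proof, both initial ratios are taken positive. Remark 1 compares the hypotheses exactly.

The majorizing sequence, the number $\gamma$, the geometric bounds to be proved, and the residual estimate (9) all come from [1]. The majorant principle is due to Kantorovich [6], and the limiting case of his theorem, where the majorant converges geometrically, is the model for Lemma 1. Direct inductions for geometric bounds on Newton majorants appear in [2]. The only outside result we use is the Neumann series bound: if $\|T-I\|\leqslant c<1$, then $T$ is invertible and $\|T^{-1}\|\leqslant 1/(1-c)$.

Section 2 contains the proof, and Section 3 the examples.

## 2. Semi-local convergence

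Fix $L_0,L>0$ and $\eta,s\geqslant0$ with $L_0s<2$, and put $\rho=\frac14\big(\frac2{L_0}-s\big)$. Starting from $t_0=0$, $t_1=\eta$, $s_0=s$, define $t_n,s_n$ through the increments $d_n=t_{n+1}-t_n$ and $e_n=s_n-t_n$. For $n\geqslant1$, let

$$\begin{gathered}
q_n=\frac L{L_0}(2d_{n-1}+e_{n-1})\,d_{n-1},\\
e_n=\frac{q_n}{4\rho-2t_n-t_{n-1}-s_{n-1}},\qquad
d_n=\frac{q_n}{4\rho-3t_n-s_n}.
\end{gathered}\tag{3}$$

Since $2-L_0s=4L_0\rho$, these are exactly the sequences [1, (3)].

The polynomial $L_0t^3+3L_0t^2+3Lt-3L$ increases on $[0,1]$ from $-3L$ to $4L_0$. Let $\gamma\in(0,1)$ be its root, so that

$$3\frac L{L_0}(1-\gamma)=\gamma^2(3+\gamma).\tag{4}$$

The initial ratios of [1] are

$$\alpha_1=\frac{L(2\eta+s)}{L_0(4\rho-2\eta-s)},\qquad
\alpha_0=\frac{L(2\eta+s)}{L_0(4\rho-4\eta-\alpha_1\eta)}.\tag{5}$$

Thus $e_1=\alpha_1\eta$ and $d_1=\alpha_0\eta$.

**Lemma 1.** *Suppose that*

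$$0<\alpha_0\leqslant\gamma,\qquad 0<\alpha_1\leqslant\gamma,\qquad \eta\leqslant(1-\gamma)\rho.\tag{6}$$

*Then, for every $n\geqslant1$, the denominators in (3) are positive and $0\leqslant d_n,e_n\leqslant\gamma^n\eta$. Hence $\{t_n\}$ is nondecreasing, and its limit $t_*$ satisfies $\eta\leqslant t_*\leqslant\eta/(1-\gamma)\leqslant\rho$.*

**Proof.** The case $n=1$ is contained in (6). Let $n\geqslant2$, and assume the claim for smaller indices. Summing the increments gives

$$t_{n-1},\ s_{n-1},\ t_n\leqslant\eta(1+\gamma+\dots+\gamma^{n-1})\leqslant\rho(1-\gamma^n).$$

Also, by $\eta\leqslant(1-\gamma)\rho$ and (4),

$$0\leqslant q_n\leqslant3\frac L{L_0}\gamma^{2n-2}\eta^2\leqslant(3+\gamma)\rho\gamma^n\cdot\gamma^n\eta.$$

The denominator of $e_n$ is at least $4\rho\gamma^n$, so $0\leqslant e_n\leqslant\gamma^n\eta$. Therefore $s_n\leqslant\rho(1-\gamma^{n+1})$, and the denominator of $d_n$ is at least $(3+\gamma)\rho\gamma^n$. So $0\leqslant d_n\leqslant\gamma^n\eta$. □

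We turn to the method itself. Put $\Omega_0=\Omega\cap\bar U(x_0,\rho)$.

**Theorem 1.** *Suppose that:*

(i) *$F$ is continuous and has a divided difference on $\Omega\times\Omega$, the points $x_0,y_0,m_0$ lie in $\Omega$, the operator $A_0=[m_0,x_0;F]$ is invertible, $\|x_1-x_0\|\leqslant\eta$, and $\|y_0-x_0\|\leqslant s$;*

(ii) *$L_0s<2$ and (6) holds;*

(iii) *$\|A_0^{-1}([u,v;F]-A_0)\|\leqslant L_0(\|u-m_0\|+\|v-x_0\|)$ for $u,v\in\Omega$;*

(iv) *$\|A_0^{-1}([u,v;F]-[w,v;F])\|\leqslant L\|u-w\|$ for $u,v,w\in\Omega_0$;*

(v) *$\bar U(x_0,t_*)\subseteq\Omega$;*

(vi) *$m_0\in\Omega_0$.*

*Then (2) is well defined, and $\{x_n\}$ converges to a solution $x_*\in\bar U(x_0,t_*)$ of (1). Moreover, $\|x_*-x_n\|\leqslant t_*-t_n$ for all $n$.*

**Proof.** Translating, and replacing $F$ by $A_0^{-1}F$, we may assume that $x_0=0$ and $A_0=I$. Write $[u,v]$ for $[u,v;F]$. By (v) and Lemma 1, $\bar U(0,t_*)\subseteq\Omega_0$.

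Since $L_0\|m_0\|\leqslant L_0s/2=1-2L_0\rho$, condition (iii) gives

$$\|[u,v]-I\|\leqslant1-L_0(2\rho-\|u\|-\|v\|).$$

So, for $u,v\in\Omega$ with $\|u\|+\|v\|<2\rho$, the operator $[u,v]$ is invertible and

$$\|[u,v]^{-1}\|\leqslant\frac1{L_0(2\rho-\|u\|-\|v\|)}.\tag{7}$$

We prove by induction that $y_n$ and $x_{n+1}$ exist and that

$$\|y_n-x_n\|\leqslant e_n,\qquad m_n\in\Omega_0,\qquad\|x_{n+1}-x_n\|\leqslant d_n.\tag{8}$$

For $n=0$ this is (i) and (vi). Let $n\geqslant1$, and assume (8) for smaller indices. Then $\|x_k\|\leqslant t_k$, and so $x_k\in\Omega_0$, for $k\leqslant n$. By (2),

$$F(x_n)=\big([x_n,x_{n-1}]-[m_{n-1},x_{n-1}]\big)(x_n-x_{n-1}).$$

As $\|x_n-m_{n-1}\|\leqslant d_{n-1}+e_{n-1}/2$, condition (iv) yields

$$\|F(x_n)\|\leqslant L_0q_n/2.\tag{9}$$

Combining (7) and (9), we get

$$\|[u,x_n]^{-1}F(x_n)\|\leqslant\frac{q_n}{4\rho-2t_n-a}
\quad\text{if }u\in\Omega,\ \ 2\|u\|\leqslant a<4\rho-2t_n.\tag{10}$$

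Each assertion of (8) now follows from (10). The denominators that occur are positive by Lemma 1, because $4\rho-4t_n\geqslant4\rho-3t_n-s_n>0$.

- Take $u=m_{n-1}$ and $a=2t_{n-1}+e_{n-1}=t_{n-1}+s_{n-1}$. Then $y_n$ exists and $\|y_n-x_n\|\leqslant e_n$.
- Take $u=m_{n-1}$ and $a=2\rho$. Then $\|m_n-x_n\|=\frac12\|y_n-x_n\|\leqslant q_n/(4\rho-4t_n)\leqslant d_n$. Hence $\|m_n\|\leqslant t_{n+1}$, and $m_n\in\Omega_0$.
- Take $u=m_n$ and $a=2t_n+e_n=t_n+s_n$. Then $x_{n+1}$ exists and $\|x_{n+1}-x_n\|\leqslant d_n$.

This proves (8). Since $\sum_{k\geqslant n}d_k=t_*-t_n$, the sequence $\{x_n\}$ has a limit $x_*$, and $\|x_*-x_n\|\leqslant t_*-t_n$. Finally, $q_n\to0$, so (9) and continuity give $F(x_*)=0$. □

The bound (7) also gives a region of uniqueness, which differs from the one stated in [1].

**Proposition 1.** *Under the hypotheses of Theorem 1, $x_*$ is the only solution $z\in\Omega$ of (1) with $\|z-x_0\|<2\rho-t_*$.*

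**Proof.** For such a solution, $[z,x_*;F]$ is invertible by (7), and it maps $z-x_*$ to $0$. □

**Remark 1.** Our hypotheses differ from the printed ones in three places.

(a) The criterion [1, (8)] requires only $\eta\leqslant2(1-\gamma)\rho$. The proof there needs [1, (20)], which is our $\eta\leqslant(1-\gamma)\rho$. The factor 2 is lost in passing to [1, (21)], and Example 1 shows that the theorem fails without it.

(b) Condition (vi) is not stated in [1], but (iv) is applied at $m_0$ in [1, (28)] with $k=1$. Example 2 shows that (vi) cannot be dropped. It is automatic when $s\leqslant2\rho$. In particular, it is automatic when $L\geqslant L_0$, since then $0<\alpha_1<1$ forces $s<2\rho$.

(c) The printed condition on the ratios is $0<\max\{\alpha_0,\alpha_1\}\leqslant\gamma$. We read it as including the positivity of both, as [1, (9), (10)] do for $k=0$. This is no restriction when $s\leqslant2\rho$: given $\eta\leqslant(1-\gamma)\rho$, the denominators in (5) are then at least $2L_0\gamma\rho$ and $3L_0\gamma\rho$. For the natural choice $s=\|y_0-x_0\|$, the inequality $s\leqslant2\rho$ is just (vi).

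**Remark 2.** In Theorem 1, condition (6) may be replaced by the weaker requirement that all denominators in (3) be positive. Criteria of this kind are used in [3]. Indeed, positivity gives $d_n,e_n\geqslant0$ and $4t_n\leqslant3t_n+s_n<4\rho$ for $n\geqslant1$. Hence $t_n$ increases to some $t_*\leqslant\rho$, and $q_n\leqslant4\rho d_n\to0$. The proof uses nothing else from Lemma 1. Thus, under (vi), it also covers all data satisfying the printed criterion for which the estimates [1, (9), (10)] actually hold for every $k$.

## 3. Numerical Examples

In both examples $X=Y=\Omega=\mathbb R$, so (v) is no restriction, and

$$[u,v;F]=\int_0^1F'(v+\theta(u-v))\,d\theta.$$

**Example 1.** Let $F(x)=x^2-x+\eta$ and $x_0=y_0=s=0$. Then $[u,v;F]=u+v-1$, $A_0=-1$ and $x_1=\eta$. Conditions (i), (iii), (iv) and (vi) hold with $L_0=L=1$. We have

$$\rho=\frac12,\quad\gamma=\sqrt[3]4-1=0.5874\ldots,\quad
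\alpha_1=\frac\eta{1-\eta},\quad\alpha_0=\frac{2\eta}{2-4\eta-\alpha_1\eta}.$$

For $\eta=0.2$ we get $\alpha_1=1/4$, $\alpha_0=8/23$ and $\eta<(1-\gamma)\rho=0.2062\ldots$. Theorem 1 applies with $t_*<0.485$, so the iterates converge to $(1-1/\sqrt5)/2=0.2763\ldots$.

For $\eta=0.255$ we get $\alpha_1=0.3422\ldots$ and $\alpha_0=0.5712\ldots$, both in $(0,\gamma)$, and $\eta<2(1-\gamma)\rho=0.4125\ldots$. The printed criterion of [1] is satisfied. However, $F(x)=(x-\frac12)^2+0.005$ has no real zero.

**Example 2.** Let

$$F(x)=x-\frac{41}{40}+\frac1{10}\big(\max\{x-3,0\}\big)^2,\qquad x_0=0,\quad y_0=s=8.$$

Then $m_0=4$, $A_0=41/40$ and $x_1=\eta=1$. Since $F'$ has Lipschitz constant $1/5$ and $A_0>1$, condition (iii) holds with $L_0=1/10$. Thus $\rho=3$ and $m_0\notin\Omega_0=[-3,3]$.

On $\Omega_0$ we have $F'=1$, so (iv) holds for every $L>0$. Take $L/L_0=151/367500$, for which (4) gives $\gamma=1/50$. Then

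$$0<\alpha_0<\alpha_1=5L/L_0<1/400,\qquad\eta<(1-\gamma)\rho.$$

Hence (i)–(v) all hold, and $t_*\leqslant50/49$ by Lemma 1. But $F$ is strictly increasing, and its only zero is $41/40>50/49$. So $\bar U(x_0,t_*)$ contains no solution, and the theorem fails without (vi) even after the factor 2 is restored.
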